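# Byzantine Zeroth-Order Optimization Under Heavy-Tailed Noise: Tight Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the number of function-value queries needed to find an $\epsilon$-stationary point of a smooth nonconvex objective when the gradient noise is heavy-tailed and an adaptive adversary replaces an $\eta$-fraction of the samples. Let the noise have weak-$L_p$ scale $\sigma$ in norm and $\kappa$ in every direction, and put
$$r=\sigma^2/\kappa^2,\qquad K=(\kappa/\epsilon)^{\frac p{p-1}},\qquad \Lambda=r(\eta K)^2 .$$
If the adversary sees all past queries but not the current one, the minimax number of two-point queries in high dimension is
$$\widetilde\Theta\big(L\Delta\epsilon^{-2}\,drK\,(1+\Lambda)\big).$$
This holds down to the dimension-free accuracy $\epsilon\asymp\kappa\eta^{1-1/p}$, below which no algorithm succeeds. For noise with covariance at most the identity, the rate is $\widetilde\Theta\big(L\Delta(d^2\epsilon^{-4}+\eta^2d^3\epsilon^{-8})\big)$. With $s$ evaluations per sample, the overhead $1+\Lambda$ falls to $1+\Lambda/s$, which is again tight. If the adversary also sees the current query, the two-point complexity is $\exp(\Theta(\Lambda))$ up to polynomial factors. The lower bounds apply to all randomized adaptive algorithms.

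## 1 Introduction

The problem studied here is
$$\min_{x\in\mathbb R^d}f(x):=\mathbb E_\xi[F(x;\xi)],$$
with $f$ smooth and possibly nonconvex. An algorithm can only evaluate each sample function at a few points. It must return $x$ with $\|\nabla f(x)\|\le\epsilon$.

Under bounded variance, $O(d\epsilon^{-4})$ two-point queries suffice (Ghadimi and Lan, 2013). El Bakkali et al. (2026) extended this to weak-$L_p$ noise. Their method, RSC-ZO, clips each finite difference so that a few extreme samples cannot steer the update. Its analysis assumes that the extreme samples are honest draws. We ask how robust a zeroth-order (ZO) method can be, and at what cost, when some samples come from an adversary who watches the run.

**Why clipping does not settle the question.** Let $F(x;\xi)=\frac L2\|x\|^2+\langle v+\sigma U,x\rangle$, with $U$ uniform on the unit sphere of $v^\perp$. With probability $\eta<1/2$, replace $v+\sigma U$ by the vector of the same length in direction $-v$. At $x=0$ all sample gradients have equal norm. By rotation invariance, the expected RSC-ZO update is then a multiple of their mean, whatever the threshold. That mean vanishes when $\|v\|=\eta\sigma/\sqrt{1-2\eta}$, although the noise in any one direction has size only about $\sigma/\sqrt d$.

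First-order methods avoid this loss by finding directions of excess variance and discarding the gradients responsible for them. A two-point method sees essentially one projection of each gradient, so it cannot inspect a sample in this way. An adaptive adversary can also change its outliers as the method learns about them.

**Contributions.** Write $N_0=L\Delta\epsilon^{-2}drK$.

- **The minimax rate against an adversary who sees the past.** With $s$ evaluations per sample, $\widetilde\Theta\big(N_0(1+\Lambda/s)\big)$ function values are necessary and sufficient (Theorems 2.4 and 3.2, where each sample is charged $s$ values). Thus corruption is free until $\Lambda\asymp1$. At the best attainable accuracy it costs a two-point method a further factor $r$, which can equal $d$.
- **An attack that defeats adaptive probing.** The adversary cancels the mean of a hidden direction and stops cancelling in any subspace where a past query was unusually well aligned with it. The algorithm therefore cannot amplify a partial discovery by power iteration. The attack is explicit and does not depend on the algorithm.
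- **The exponent against an adversary who sees the current query.** The two-point complexity lies between $cde^{c\Lambda}$ and $\widetilde O(N_0e^{C\Lambda})$. Hiding a single query thus changes the overhead from exponential in $\Lambda$ to linear in $\Lambda$.

**Comparison with related work.**

*ZO optimization without corruption.* The bound of El Bakkali et al. (2026) is $\widetilde O(d^{p/(2p-2)}\epsilon^{-(3p-2)/(p-1)})$, whose exponent of $\epsilon$ is the first-order one of Zhang et al. (2020). Xia and Yuan (2026) prove an $\Omega(d\epsilon^{-4})$ lower bound under finite variance, even with sample reuse. Our nonconvex instance borrows their idea of attaching a gated workspace to the chain of Carmon et al. (2020). It also uses the smoothed progress indicator and Bernoulli noise of Arjevani et al. (2023).

*Robust estimation from full vectors.* Efficient high-dimensional robust estimation began with Diakonikolas et al. (2016) and Lai et al. (2016). It was applied to gradients by Diakonikolas et al. (2019) and Prasad et al. (2020), and to i.i.d. streams by Diakonikolas et al. (2022). Filtering by matrix multiplicative weights is due to Dong et al. (2019). Bahmani (2021) uses characteristic functions for robust means. Our trimming lemma is related to the bounded-variance cores of Steinhardt et al. (2018). All these works observe entire vectors.

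*Adversarial and bandit feedback.* Egger et al. (2025) and Paul et al. (2026) give convergence guarantees for ZO methods with Byzantine workers. We know of no earlier matching query bounds for adaptively corrupted ZO optimization. Kotłowski and Neu (2019) study online PCA from scalar feedback, and Lattimore and Hao (2021) show that adaptivity speeds up the search for a *fixed* quadratic signal. Near-orthogonality of queries to a hidden direction also underlies the lower bounds of Risteski and Li (2016) and Simchowitz et al. (2018).

### 1.1 Assumptions

**Assumption 1.1 (Objective).** The function $f$ is $L$-smooth and $f(x_0)-\inf f\le\Delta$. Every $F(\cdot;\xi)$ is $\bar L$-smooth for a known finite $\bar L\ge L$, and $\mathbb E\nabla F(x;\xi)=\nabla f(x)$.

**Assumption 1.2 (Noise).** Let $p\in(1,2]$ and $0<\kappa\le\sigma\le\kappa\sqrt d$. For every $x$, every unit vector $v$ and every $t>0$, the noise $\zeta=\nabla F(x;\xi)-\nabla f(x)$ satisfies
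$$\mathbb P(\|\zeta\|>t)\le(\sigma/t)^p,\qquad \mathbb P(|\langle\zeta,v\rangle|>t)\le(\kappa/t)^p .$$
For $p=2$ we require $\mathbb E\|\zeta\|^2\le\sigma^2$ and $\mathbb E\langle\zeta,v\rangle^2\le\kappa^2$. Weak-$L_2$ noise is covered in Remark 2.6.

A bound on the norm alone is the case $\kappa=\sigma$. Covariance at most $\kappa^2I$ is the case $p=2$, $\sigma=\kappa\sqrt d$.

**Assumption 1.3 (Oracle and adversary).** A query consists of $s$ points chosen together, where $2\le s\le d$. Query $t$ draws a fresh sample $\xi_t$ and returns the values of $F(\cdot;\xi_t)$ at these points, unless the adversary intervenes. Let $\mathcal F_{t-1}$ contain everything that happened earlier. The adversary knows the instance, the algorithm, $\mathcal F_{t-1}$ and $\xi_t$. It is of one of two kinds.

- A *history-aware* adversary may replace $F(\cdot;\xi_t)$ by any $\bar L$-smooth function. Given $\mathcal F_{t-1}$, it does so with probability at most $\eta$, and the pair formed by $\xi_t$ and its action is independent of query $t$.
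- A *query-aware* adversary also sees query $t$ and may return arbitrary values. Given $\mathcal F_{t-1}$ and the query, it does so with probability at most $\eta$.

We write $\widetilde F$ for the values actually returned.

### 1.2 Notation

We use $r,K,\Lambda$ as in the abstract, and set
$$T=L\Delta/\epsilon^2,\qquad N_0=TdrK .$$
The positive constants $c,C$ depend only on $p$ and may change from line to line. We write $P_S$ for the orthogonal projection onto $S$, $\|\cdot\|_{L_k}$ for the $L_k$ norm of a random variable, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$.

### 1.3 Algorithm

Let $b_p=2/(2-p)$ for $p<2$ and $b_2=1$. For a small constant $c_*$, fixed in Appendix A.4, set
$$\beta=c_*\,b_p^{-1/(p-1)}/K,\qquad \alpha=\eta/\beta,\qquad \ell=\max\{1,\lfloor s/4\rfloor\}.$$
The method keeps a point $x$, an estimate $\theta$ of $\nabla f(x)$, and an error bound $b$. With
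$$\tau=\max\big\{\kappa(16b_p/\beta)^{1/p},\ 2b/\sqrt\beta\big\},$$
its measurement in direction $u$ is
$$y(u)=\frac1\tau\left(\frac{\widetilde F(x+\mu u)-\widetilde F(x-\mu u)}{2\mu}-\langle\theta,u\rangle\right),\qquad \mu=\frac{2\tau\beta}{r\bar L\|u\|^2}.$$
If $\widetilde F$ is $\bar L$-smooth and $X=(\nabla\widetilde F(x)-\theta)/\tau$, then
$$|y(u)-\langle u,X\rangle|\le\beta/r. \tag{1}$$
Algorithms 1 and 2 both estimate $m=(\nabla f(x)-\theta)/\tau$.

**Algorithm 1 (Filtered probing, for history-aware adversaries).** For a small absolute constant $c_1$, set
$$\lambda=\frac{c_1\ell}{dr(1+\alpha r/\ell)},\qquad n=\Big\lceil\frac{dr}{\ell\beta}\Big(1+\frac{\alpha^2r}{\ell}\Big)\log(2d)\Big\rceil .$$
For $t=1,\dots,n$:

1. Let $A_t$ be $\exp(\lambda\sum_{i<t}\widehat M_i)$ divided by its trace. A *probe* is $u=a+z/\sqrt r$, with fresh independent $a\sim N(0,A_t)$ and $z\sim N(0,I)$.
2. If $s<4$, measure one probe and set
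$$g_t=\sqrt r\,\sin(y(u))\,z,\qquad \widehat M_t=r\,(1-\cos y(u))\,(zz^\top-I).$$
3. If $s\ge4$, measure two groups of $\ell$ independent probes in one query. Let $g_t,g_t'$ be the two group averages of $\sqrt r\sin(y(u))z$, and set $\widehat M_t=\frac12(g_tg_t'^\top+g_t'g_t^\top)$.

Return $\widehat m=\frac1n\sum_tg_t$.

**Algorithm 2 (High-moment regression, for query-aware adversaries).** Set $k=2\lceil1+\alpha^2r\rceil$ and $n=\lceil Cde^{4k}\rceil$. Draw independent $z_1,\dots,z_n\sim N(0,I)$. Let $Y_i$ be the average of $\sqrt r\sin y(z_i/\sqrt r)$ over $n'=\lceil r/\beta\rceil$ two-point queries. Return a minimizer $\widehat m$ of $v\mapsto\sum_i|Y_i-\langle v,z_i\rangle|^k$.

**Algorithm 3 (Descent).** Start from $x=x_0$, $\theta=0$, $b=\sqrt{2L\Delta}$. Repeat the following at most $13T$ times.

1. Run the chosen estimator $\lceil C\log(2T/\delta)\rceil$ times. Among the balls centered at an output and containing more than half of the outputs, take a smallest one, with center $\widehat m$.
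2. Set $\theta\gets\theta+\tau\widehat m$ and $b\gets\max\{\epsilon/8,b/4\}$.
3. If $b=\epsilon/8$ and $\|\theta\|\le3\epsilon/4$, return $x$.
4. If $b=\epsilon/8$ and $\|\theta\|>3\epsilon/4$, set $x\gets x-\frac{\epsilon}{4L}\frac\theta{\|\theta\|}$ and $b\gets3\epsilon/8$.

## 2 High-Probability Upper Bounds

**Goal.** We show that both estimators have error $O(\beta)$. Throughout this section, Assumptions 1.1–1.3 hold, $K\ge1$ and $\eta\le\beta/2$. In the first three statements, $\|\theta-\nabla f(x)\|\le b$. Proofs are in Appendix A.

The first step extracts second-moment bounds from heavy tails.

**Lemma 2.1 (Trimming).** Let $X^\circ=(\nabla F(x;\xi)-\theta)/\tau$. There is an event $G$, determined by $\xi$ and an independent uniform variable, such that $\Sigma:=\mathbb E[X^\circ X^{\circ\top}\mathbf 1_G]$ satisfies
$$\mathbb P(G^c)\le\beta/2,\qquad \Sigma\preceq\beta I,\qquad \operatorname{Tr}\Sigma\le\beta r .$$
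Moreover, every random variable $W\in[0,1]$ satisfies
$$\|\mathbb E[X^\circ W]\|\le C(\beta+\mathbb EW). \tag{2}$$

Algorithm 1 rests on a Gaussian identity. For fixed $X$, integration by parts gives
$$\mathbb E\big[\sqrt r\sin\langle u,X\rangle\,z\big]=wX,\qquad \mathbb E\big[r(1-\cos\langle u,X\rangle)(zz^\top-I)\big]=wXX^\top, \tag{3}$$
where $w=\mathbb E\cos\langle u,X\rangle=\exp(-\frac12X^\top(A_t+I/r)X)$. The covariance of the probe therefore acts as a spectral filter on a vector that is never observed.

**Proposition 2.2 (History-aware estimation).** Against every history-aware adversary, Algorithm 1 satisfies $\mathbb E\|\widehat m-m\|\le C\beta$.

**Proposition 2.3 (Query-aware estimation).** Against every query-aware adversary, Algorithm 2 satisfies $\|\widehat m-m\|\le C\beta$ with probability at least $0.9$.

**Theorem 2.4 (Upper bounds).** Let $K,T\ge1$, $\eta K\le c$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 3 returns $x$ with $\|\nabla f(x)\|\le\epsilon$ in each of the following cases.

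1. The adversary is history-aware and the estimator is Algorithm 1. The number of queries is at most
$$C\,\frac{N_0}s\Big(1+\frac\Lambda s\Big)\log(2d)\log\frac{2T}\delta .$$
2. The adversary is query-aware and the estimator is Algorithm 2. The number of queries is at most $CN_0e^{C\Lambda}\log(2T/\delta)$.

**Remark 2.5 (Accuracy and dimension).** The condition $\eta K\le c$ says that $\epsilon\ge C\kappa\eta^{1-1/p}$, which involves neither $d$ nor $\sigma$. The query counts do not depend on $\bar L$. For $\kappa=\sigma$ and $s=2$ they are $\widetilde O(d\,\epsilon^{-(3p-2)/(p-1)})$, so the factor $d^{p/(2p-2)}$ of RSC-ZO is replaced by $d$.

**Remark 2.6 (Weak-$L_2$ noise).** Weak-$L_2$ tails imply Assumption 1.2 with exponent $p'=2-1/\log(e^2K)\ge3/2$. This changes $K$ by a factor of at most $e$, and $b_{p'}=2\log(e^2K)$. The other constants in Appendix A stay bounded. Hence Theorem 2.4 holds with $K\log^2(e^2K)$ in place of $K$.

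## 3 Matching Lower Bounds

The difficulty already appears in the search for one direction. Fix an integer $D\in[d/3,d]$ and a large constant $C_*\ge2$. Put $\gamma=C_*/K$ and $\nu=\eta/\gamma$.

**The hidden-direction game.** Draw $g\sim N(0,I_D)$ and let $e=g/\sqrt D$. A clean sample is
$$X=\frac{B}{\gamma\sqrt D}\,(g+\sqrt r\,Z),\qquad B\sim\mathrm{Bernoulli}(\gamma),\quad Z\sim N(0,I_D), \tag{4}$$
with $B,Z,g$ independent. Its mean given $g$ is $e$. In round $t$, the player chooses a subspace $S_t$ of dimension at most $s$ and observes the projection onto $S_t$ of a fresh, possibly corrupted, sample. The player *wins* as soon as $\|P_{S_t}e\|>1/4$.

**The attack.** The adversary keeps a subspace, initially $V_0=\{0\}$, and a threshold $H$. Let
$$\Pi_t=P_{V_{t-1}^\perp},\qquad E_t=\Pi_tS_t,\qquad h_t=P_{E_t}g .$$
Round $t$ is a *hit* if $\|h_t\|>H$. After a hit, $V_t=V_{t-1}\oplus E_t$. Otherwise $V_t=V_{t-1}$.

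When $B=1$, the adversary replaces $g$ in (4) by $g-\Pi_tg/\nu$ with probability $\nu$. This happens with total probability $\eta$ and uses only past queries. It removes the mean of the sample on $V_{t-1}^\perp$, so a round that is not a hit carries only second-order information about that part of $g$.

**Proposition 3.1 (Cost of one direction).** Let $K\ge C_*$, $\eta K\le1$ and $d\ge C(s+\log(dK))$. In each case below there is an adversary against which every player wins within $n$ rounds with probability at most $1/10$.

1. The adversary is history-aware, and $n$ is an integer with
$$\frac{c\,drK}{s\log^2(dK)}\Big(1+\frac\Lambda s\Big)\le n\le d^3K .$$
It corrupts samples only if $1/\nu\le\sqrt r$.
2. The adversary is query-aware, and $n=\lfloor cd\,e^{c\Lambda-s}\rfloor$.

A nonconvex objective can force the algorithm to win $\Theta(T)$ such games in succession.

**Theorem 3.2 (Lower bounds).** Let $K,T\ge C$ and $d\ge C(s+\log(dK))$. Suppose a randomized algorithm makes at most $N$ queries and returns an $\epsilon$-stationary point with probability at least $2/3$, for every instance and every adversary of the stated kind.

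1. For history-aware adversaries, if $\eta K\le1$, $d\ge CT\log(dK)$ and $\bar L\ge CLK\sqrt r$, then
$$N\ge\frac{c}{\log^2(dK)}\cdot\frac{N_0}s\Big(1+\frac\Lambda s\Big).$$
Without the last two conditions, and in particular for $\bar L=L$, the bound holds with $drK$ in place of $N_0$.
2. For query-aware adversaries, if $\eta K\le1$, then $N\ge cd\,e^{c\Lambda-s}$. This holds already for $\bar L=L$.
3. If $\eta K\ge C$, no such algorithm exists for either kind of adversary.

Proofs are in Appendix B.

**Remark 3.3 (Query complexity).** Take $s=2$ and noise with covariance at most $I$. In the range of both theorems, the history-aware minimax complexity is
$$\widetilde\Theta\left(\frac{L\Delta\,d^2}{\epsilon^4}+\frac{L\Delta\,\eta^2d^3}{\epsilon^8}\right),\qquad \epsilon\ge C\sqrt\eta .$$
The second term dominates once $\epsilon\le d^{1/4}\sqrt\eta$. Against a query-aware adversary, the complexity is $\exp(\Theta(d\eta^2/\epsilon^4))$ up to polynomial factors.

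## 4 Discussion and Conclusion

A single parameter, $\Lambda$, governs the cost of corruption in ZO optimization. The two-point overhead is linear in $\Lambda$ when the adversary sees only the past and exponential when it sees the present.

This has two consequences for algorithm design. Perturbation directions should be drawn after the data are committed, since announcing them first can have an exponential cost. Also, under a fixed budget of function values, evaluating each sample along more directions helps until $s\asymp\Lambda$, up to logarithms.

**Limitations.** The factor $T$ in the lower bound requires high dimension and sample functions that are less smooth than $f$. For $\bar L=L$, our history-aware bounds match only when $T$ is bounded. The lower bounds use fresh samples and an adaptive adversary, and we do not claim them for a fixed contaminated distribution. The query-aware bounds determine the exponent only up to a constant. Algorithm 1 runs in polynomial time but stores a $d\times d$ matrix, and all the algorithms use the problem parameters. We report no experiments.

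## Appendix A. Proofs of the Upper Bounds

In A.1–A.3, constants depend only on an upper bound for $p/(p-1)$, and not on $c_*\le1$. Standard facts on sub-Gaussian variables, Bernstein's inequality and VC classes are in Vershynin (2018).

### A.1 Proof of Lemma 2.1

Let $\omega=b_p(\kappa/\tau)^p\le\beta/16$. Integrating the tail bounds, or using the moment bounds when $p=2$, gives
$$\mathbb E\min\{1,\langle u,\zeta\rangle^2\}\le b_p(\kappa\|u\|)^p,\qquad \mathbb E\min\{1,\|\zeta\|^2/(r\tau^2)\}\le\omega .$$
So the event $G_0=\{\|\zeta\|^2\le r\tau^2\}$ has $\mathbb P(G_0^c)\le\omega$ and $\mathbb E[\|\zeta\|^2\mathbf 1_{G_0}]\le\omega r\tau^2$.

Let $A$ maximize
$$\Psi(A)=\mathbb E\big[\mathbf 1_{G_0}(1-e^{-\zeta^\top A\zeta/2})\big]$$
over the compact set $\{A\succeq0,\ \operatorname{Tr}A\le\tau^{-2}\}$. With an independent $u\sim N(0,A)$,
$$\Psi(A)\le\mathbb E[1-\cos\langle u,\zeta\rangle]\le2b_p\kappa^p\,\mathbb E\|u\|^p\le2\omega .$$
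Put $w=\mathbf 1_{G_0}e^{-\zeta^\top A\zeta/2}$. For a unit vector $v$, the derivative of $\Psi$ at $A$ toward $\tau^{-2}vv^\top$ is nonpositive. Since $qe^{-q/2}\le2(1-e^{-q/2})$ for $q\ge0$, this gives
$$\tau^{-2}\,\mathbb E[w\langle v,\zeta\rangle^2]\le\mathbb E[w\,\zeta^\top A\zeta]\le2\Psi(A)\le4\omega .$$
Let $G$ occur with conditional probability $w$ given $\xi$. Then $\mathbb P(G^c)\le3\omega\le\beta/2$. Because $X^\circ=m+\zeta/\tau$ and $\|m\|^2\le\beta/4$,
$$\Sigma\preceq(\beta/2+8\omega)I\preceq\beta I,\qquad \operatorname{Tr}\Sigma\le\beta/2+2\omega r\le\beta r .$$

Finally, for a unit vector $v$,
$$\mathbb E[|\langle v,\zeta\rangle|W]\le\int_0^\infty\min\{\mathbb EW,(\kappa/t)^p\}\,dt=\tfrac p{p-1}\,\kappa\,(\mathbb EW)^{1-1/p}.$$
Now (2) follows from $\kappa/\tau\le\beta^{1/p}$, $\|m\|\le1$ and $\beta^{1/p}(\mathbb EW)^{1-1/p}\le\beta+\mathbb EW$. ∎

### A.2 Proof of Proposition 2.2

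Let $X_t=(\nabla\widetilde F_t(x)-\theta)/\tau$, where $\widetilde F_t$ is the function evaluated in round $t$. Let $R_t$ be the event that the adversary intervenes. Define
$$q_t=X_t^\top(A_t+I/r)X_t,\qquad w_t=e^{-q_t/2},\qquad \iota_t=\min\{1,q_t\}+\beta .$$
Lemma 2.1 and $\eta\le\beta/2$ give
$$\mathbb E_t\iota_t\le\operatorname{Tr}\big((A_t+I/r)\Sigma\big)+\beta/2+\eta+\beta\le4\beta .$$

Write $\mathbb E'$ for expectation over the probes of round $t$ alone. By Assumption 1.3, the probes keep their law when the sample and the adversary's action are fixed. Under $\mathbb E'$ we have $\langle u,X_t\rangle\sim N(0,q_t)$. Both $|\sin y|$ and $1-\cos y$ are at most $\min\{2,|y|\}$, so (1) gives
$$\|\sin y\|_{L_8}^2+\|1-\cos y\|_{L_8}^2\le C\iota_t\quad\text{under }\mathbb E'. \tag{5}$$
By (1) and (3), the vector $\bar g_t=\mathbb E'g_t$ satisfies
$$\|\bar g_t-w_tX_t\|\le\beta/\sqrt r. \tag{6}$$

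**Step 1: the matrix estimate.** Let $M_t=\mathbb E_t\widehat M_t$ and $\vartheta=C\beta(1+\lambda dr^2/\ell^2)$. We claim that
$$\mathbb E_t[\bar g_t\bar g_t^\top]\preceq2M_t+C\beta I,\qquad \operatorname{Tr}(A_tM_t)\le C\beta,\qquad \lambda\,\mathbb E_t\big[e^{\lambda\|\widehat M_t\|}\widehat M_t^2\big]\preceq M_t+\vartheta I. \tag{7}$$

Suppose first that $s<4$, so that $\ell=1$. By (1) and (3), $\|M_t-\mathbb E_t[w_tX_tX_t^\top]\|\le2\beta$. Together with (6) and $w_tq_t\le\iota_t$, this proves the first two claims. Next,
$$\lambda\|\widehat M_t\|\le2c_1(\|z\|^2+1)/d,$$
so $e^{\lambda\|\widehat M_t\|}$ has bounded $L_4$ norm when $c_1$ is small. For a unit vector $v$, the variable $\|(zz^\top-I)v\|^2$ has $L_4$ norm at most $Cd$. Hölder's inequality and (5) give
$$\mathbb E'\big[e^{\lambda\|\widehat M_t\|}\|\widehat M_tv\|^2\big]\le Cdr^2\iota_t .$$
Since $M_t\succeq-2\beta I$, the third claim follows.

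Now suppose that $s\ge4$. Under $\mathbb E'$, the vectors $g_t,g_t'$ are i.i.d. Hence $M_t=\mathbb E_t[\bar g_t\bar g_t^\top]$, and the first two claims follow using (6).

Each summand of $g_t$ has its component along a unit vector $v$ bounded by $\sqrt r|\langle v,z\rangle|$. Therefore $\|\bar g_t\|\le\sqrt r$, and each coordinate of $g_t-\bar g_t$ has sub-Gaussian norm at most $C\sqrt{r/\ell}$. As $\ell\le d$, the sub-exponential norm of $\|g_t\|^2$ is at most $Cdr/\ell$. In particular, $\mathbb E'e^{\lambda\|g_t\|^2}\le2$ for small $c_1$. Expanding the fourth moment of an i.i.d. average and using (5) also gives
$$\|\langle v,g_t\rangle\|_{L_4}^2\le C\big(\langle v,\bar g_t\rangle^2+r\iota_t/\ell\big).$$
We have
$$\|\widehat M_t\|\le\tfrac12(\|g_t\|^2+\|g_t'\|^2),\qquad \|\widehat M_tv\|^2\le\tfrac12\big(\|g_t\|^2\langle v,g_t'\rangle^2+\|g_t'\|^2\langle v,g_t\rangle^2\big).$$
Independence and Cauchy–Schwarz now yield
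$$\mathbb E'\big[e^{\lambda\|\widehat M_t\|}\|\widehat M_tv\|^2\big]\le C\,\frac{dr}\ell\Big(\langle v,\bar g_t\rangle^2+\frac{r\iota_t}\ell\Big).$$
Since $\lambda dr/\ell\le c_1$, the third claim holds for small $c_1$.

**Step 2: the filtered second moment.** Every symmetric matrix $Y$ satisfies $e^Y\preceq I+Y+\frac12e^{\|Y\|}Y^2$. Thus (7) gives
$$\mathbb E_te^{\pm\lambda\widehat M_t}\preceq I+\lambda\big(\pm M_t+\tfrac12M_t+\tfrac12\vartheta I\big). \tag{8}$$
We use the Golden–Thompson inequality $\operatorname{Tr}e^{Q+Y}\le\operatorname{Tr}(e^Qe^Y)$ and Jensen's inequality. They show that in round $t$, the conditional expected increase of $\log\operatorname{Tr}\exp(\lambda\sum_{i\le t}\widehat M_i)$ is at most
$$\log\operatorname{Tr}\big(A_t\,\mathbb E_te^{\lambda\widehat M_t}\big)\le C\lambda\vartheta .$$
Consequently,
$$\mathbb E\,\lambda_{\max}\Big(\sum_t\widehat M_t\Big)\le\frac{\log d}\lambda+Cn\vartheta .$$

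Lieb's theorem gives $\mathbb E\operatorname{Tr}e^{Q+Y}\le\operatorname{Tr}\exp(Q+\log\mathbb Ee^Y)$ for fixed symmetric $Q$ and random symmetric $Y$ (see Tropp, 2011). By (8), $\log\mathbb E_te^{-\lambda\widehat M_t}\preceq\frac\lambda2(\vartheta I-M_t)$. Therefore
$$\operatorname{Tr}\exp\Big(\lambda\sum_{i\le t}\big(\tfrac12M_i-\widehat M_i-\tfrac12\vartheta I\big)\Big)$$
is a supermartingale starting at $d$, and
$$\mathbb E\,\lambda_{\max}\Big(\sum_t\big(\tfrac12M_t-\widehat M_t\big)\Big)\le\frac{\log d}\lambda+\frac{n\vartheta}2 .$$

Let $\Omega=\lambda_{\max}\big(\frac1n\sum_t\mathbb E_t[\bar g_t\bar g_t^\top]\big)$. Adding the two bounds and using (7),
$$\mathbb E\Omega\le C\Big(\frac{\log d}{\lambda n}+\vartheta\Big).$$
The choices of $\lambda$ and $n$, with $\alpha\le1$, give $\alpha\log d/(\lambda n)\le\beta/c_1$ and $\alpha\vartheta\le C\beta$. Since $\eta=\alpha\beta$,
$$\eta\,\mathbb E\Omega\le C\beta^2. \tag{9}$$

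**Step 3: bias and fluctuation.** On $R_t^c$, the vector $X_t$ equals the clean vector $X_t^\circ$, whose mean is $m$. Hence
$$\mathbb E_tg_t-m=\mathbb E_t\big[(\bar g_t-w_tX_t)\mathbf 1_{R_t^c}\big]-\mathbb E_t\big[X_t^\circ(1-w_t\mathbf 1_{R_t^c})\big]+\mathbb E_t\big[\bar g_t\mathbf 1_{R_t}\big].$$
The first term has norm at most $\beta$ by (6). The second has norm at most $C\beta$ by (2), because $\mathbb E_t[1-w_t\mathbf 1_{R_t^c}]\le\eta+\mathbb E_t\iota_t$. By Cauchy–Schwarz in each direction, the average of the third terms over $t$ has norm at most $\sqrt{\eta\Omega}$. Its expectation is at most $C\beta$ by (9).

Finally, (5) and (6) give
$$\mathbb E'\|g_t\|^2\le\|\bar g_t\|^2+Cdr\iota_t/\ell\le Cdr\iota_t/\ell .$$
By orthogonality of martingale differences,
$$\mathbb E\Big\|\frac1n\sum_t(g_t-\mathbb E_tg_t)\Big\|^2\le\frac{Cdr\beta}{\ell n}\le C\beta^2 .\qquad∎$$

### A.3 Proof of Proposition 2.3

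Note that $2\le k\le5r$ and $\eta\sqrt r\le\beta\sqrt k$. We first prove
$$\|Y_i-\langle m,z_i\rangle\|_{L_k}\le C\beta\sqrt k. \tag{10}$$
Let $\pi(z)=\beta+z^\top\Sigma z/r$. Lemma 2.1 gives $\mathbb E_\xi\min\{1,\langle z,X^\circ\rangle^2/r\}\le\pi(z)$. By Gaussian concentration, $\|\Sigma^{1/2}z\|$ has $L_{2k}$ norm at most $\sqrt{\beta r}+C\sqrt{\beta k}$. Hence $\|\pi\|_{L_k}\le C\beta$. The residual in (10) has four parts.

*Nonlinearity.* The function
$$\phi(z)=\sqrt r\,\mathbb E_\xi\sin\big(\langle z,X^\circ\rangle/\sqrt r\big)-\langle m,z\rangle$$
is odd, and $\nabla\phi(z)=-\mathbb E_\xi[X^\circ(1-\cos(\langle z,X^\circ\rangle/\sqrt r))]$. By (2), $\|\nabla\phi(z)\|\le C\pi(z)$. Pisier's (1986) inequality states that, for a standard Gaussian argument,
$$\|\phi-\mathbb E\phi\|_{L_k}\le C\sqrt k\,\big\|\,\|\nabla\phi\|\,\big\|_{L_k}.$$
Thus $\|\phi\|_{L_k}\le C\beta\sqrt k$.

*Sampling.* Given $z_i$, the $n'$ clean sines are i.i.d., bounded by $1$, and have variance at most $\pi(z_i)$. By Bernstein's inequality, their contribution has $L_k$ norm at most
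$$C\sqrt r\big(\sqrt{k\beta/n'}+k/n'\big)\le C\beta\sqrt k .$$

*Corruption.* The number $Q$ of replaced answers among these $n'$ satisfies $\mathbb Ee^Q\le e^{2\eta n'}$, so $\|Q\|_{L_k}\le C(\eta n'+k)$. The replacements change $Y_i$ by at most $2\sqrt rQ/n'$, whose $L_k$ norm is at most $C\beta\sqrt k$.

*Finite differences.* By (1), these contribute at most $\beta$.

This proves (10). Write $|a|_k=(\frac1n\sum_i|a_i|^k)^{1/k}$. By Markov's inequality, $|(Y_i-\langle m,z_i\rangle)_i|_k\le C\beta\sqrt k$ with probability at least $0.95$. The same bound then holds for the minimizer $\widehat m$.

For a unit vector $v$, $\mathbb P(\langle v,z\rangle\ge\sqrt k)\ge2e^{-2k}$. Half-spaces have VC dimension $d+1$, so with probability at least $0.95$ their empirical frequencies are all accurate to within $C\sqrt{d/n}\le e^{-2k}$. On that event,
$$|(\langle v,z_i\rangle)_i|_k\ge e^{-2}\sqrt k\,\|v\|\quad\text{for all }v .$$
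Take $v=\widehat m-m$ and apply the triangle inequality. ∎

### A.4 Proof of Theorem 2.4

Suppose that $\|\theta-\nabla f(x)\|\le b$. Conditionally on the past, each run of either estimator has error at most $C_0\beta$ with probability at least $0.9$. Here $C_0$ does not depend on $c_*$. By Azuma's inequality, more than half of the runs in one iteration have this accuracy, except with probability $\delta/(13T)$. The selected ball then has radius at most $2C_0\beta$ and contains an accurate output. So the updated $\theta$ has error at most
$$3C_0\beta\tau=\max\big\{3C_0\,16^{1/p}c_*^{(p-1)/p}\,\epsilon,\ 6C_0\sqrt\beta\,b\big\}\le\max\{\epsilon/8,\ b/4\},$$
provided $c_*$ is small enough. We fix such a $c_*$. The condition $\eta K\le c$ then ensures $\eta\le\beta/2$.

Initially $\|\nabla f(x_0)\|\le\sqrt{2L\Delta}$ by smoothness. A move changes the gradient by at most $\epsilon/4$. By induction and a union bound, the invariant $\|\theta-\nabla f(x)\|\le b$ therefore holds throughout with probability at least $1-\delta$.

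On this event, a returned point has $\|\nabla f(x)\|\le7\epsilon/8$. Each move decreases $f$ by at least
$$\frac\epsilon{4L}\cdot\frac{5\epsilon}8-\frac L2\Big(\frac\epsilon{4L}\Big)^2=\frac{\epsilon^2}{8L},$$
so there are at most $8T$ moves. Once $b$ has first reached $\epsilon/8$, every iteration either moves or returns. The number of iterations is at most $8T+\log_4(8\sqrt{2T})+2\le13T$. The query counts follow from $1/\beta\le CK$, $\alpha^2r\le C\Lambda$ and $\ell\ge s/7$. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Proof of Proposition 3.1

For $v\in S_t$, we have $\langle v,\Pi_tg\rangle=\langle\Pi_tv,h_t\rangle=\langle v,h_t\rangle$. Hence $P_{S_t}\Pi_tg=P_{S_t}h_t$, and the observation in round $t$ is
$$\frac{B_t}{\gamma\sqrt D}\,P_{S_t}\big(P_{V_{t-1}}g+W_th_t+\sqrt rZ_t\big). \tag{11}$$
Without corruption, $W_t=1$. Under the attack, $W_t=1-1/\nu$ with probability $\nu$ and $W_t=1$ otherwise, independently of everything else. In that case
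$$\mathbb EW_t=0,\qquad \mathbb EW_t^2\le1/\nu,\qquad |W_t|\le1/\nu .$$
Let $\mathbb P$ be the joint law of $g$, the player's randomness and $n$ rounds of play. Let $\mathbb Q$ be the law obtained by deleting the term $W_th_t$ from (11) in every round that is not a hit.

**Step 1: winning is unlikely under $\mathbb Q$.** We show that, if $H\le\sqrt D/8$,
$$\mathbb Q(\text{win})\le\exp\big(n2^se^{-H^2/8}-D/256\big). \tag{12}$$
Fix the player's randomness and all $(B_t,W_t,Z_t)$. For $I\subseteq\{1,\dots,n\}$, consider the run in which exactly the rounds in $I$ are treated as hits, regardless of $\|h_t\|$. In that run, $E_t$ is a function of the vectors $h_i$ with $i\in I$, $i<t$, and it is orthogonal to the corresponding subspaces $E_i$. Given those vectors, $h_t$ is therefore standard Gaussian on $E_t$. Since $\dim E_t\le s$, conditionally on the same vectors,
$$\mathbb E\big[e^{\|h_t\|^2/4}\mathbf 1\{\|h_t\|>H\}\big]\le e^{-H^2/8}\,\mathbb Ee^{3\|h_t\|^2/8}\le2^se^{-H^2/8}.$$
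The run under $\mathbb Q$ coincides with the forced run for its own set $I$ of hits, and then $\|P_{V_n}g\|^2=\sum_{t\in I}\|h_t\|^2$. Summing over $I$,
$$\mathbb E_{\mathbb Q}\,e^{\|P_{V_n}g\|^2/4}\le\big(1+2^se^{-H^2/8}\big)^n .$$
In a hit, $S_t\subseteq V_t$. In any other round, $\|P_{S_t}g\|\le\|P_{V_{t-1}}g\|+H$. A win thus implies $\|P_{V_n}g\|\ge\sqrt D/8$, and Markov's inequality gives (12).

**Step 2: the history-aware adversary.** Take $H^2=8(s+\log(d^3K))$. The hypothesis on $d$ makes $D/H^2$ larger than any prescribed constant.

If $H^2>\nu^2r$, the adversary does nothing. Given $g$ and the past, a round that is not a hit then contributes at most $\gamma H^2/(2r)$ to $\mathrm{KL}(\mathbb P\|\mathbb Q)$.

If $H^2\le\nu^2r$, it uses the attack. Note that $1/\nu\le\sqrt r$ in this case. Put $a=P_{S_t}h_t/\sqrt r$, so that $\|a\|^2\le H^2/r\le\nu^2$ in a round that is not a hit. Let $W,W'$ be independent copies of $W_t$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
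$$\chi^2\big(\mathrm{law}(Z+Wa)\,\big\|\,\mathrm{law}(Z)\big)=\mathbb Ee^{WW'\|a\|^2}-1\le(\mathbb EW^2)^2\|a\|^4\le\frac{H^4}{\nu^2r^2}.$$
This round therefore contributes at most $\gamma H^4/(\nu^2r^2)$.

Hits contribute nothing. In both cases, the chain rule gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le nk_0,\qquad k_0=\frac{\gamma H^2}r\min\Big\{1,\frac{H^2}{\nu^2r}\Big\}.$$
Choose $n=\lfloor D/(10^4k_0)\rfloor$. Then $1\le n\le d^3K$, so (12) gives $\mathbb Q(\text{win})\le e^{1-D/256}$. By data processing,
$$\mathbb P(\text{win})\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\text{win}))}\le\frac{D/10^4+\log2}{D/256-1}\le\frac1{10}.$$
The stated lower bound on $n$ follows from $H^2\le Cs\log(dK)$ and $\nu^2r=\Lambda/C_*^2$.

**Step 3: the query-aware adversary.** Take $W_t=1$ and $H=\nu\sqrt r/8$. Since $\nu\le1/2$ and $r\le3D$, we have $H\le\sqrt D/8$. In a round that is not a hit, the clean observation and the observation under $\mathbb Q$ are at total variation distance at most $\gamma H/\sqrt r\le\eta$. An adversary who sees $S_t$ can apply a maximal coupling in these rounds and leave hits alone. The resulting law is exactly $\mathbb Q$. By (12), the winning probability is at most $e^{-D/512}\le1/10$ whenever
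$$n\le\frac D{512}\,2^{-s}e^{\nu^2r/512}.\qquad∎$$

### B.2 Quadratic instances

Call $e$ *typical* if $0.9\le\|e\|\le1.1$. This has probability at least $1-2e^{-cD}$. For typical $e$ and unit $v$, (4) and $r\le3D$ give
$$\|\langle X-e,v\rangle\|_{L_p}\le6\gamma^{1/p-1},\qquad \big\|\,\|X-e\|\,\big\|_{L_p}\le6\gamma^{1/p-1}\sqrt r. \tag{13}$$

Take $D=d$, $x_0=0$ and
$$F(x;X)=\tfrac L2\|x\|^2-4\epsilon\langle X,x\rangle .$$
All samples, clean or corrupted, are $L$-smooth. For typical $e$, the initial gap is at most $10\epsilon^2/L\le\Delta$. Since $\epsilon\gamma^{1/p-1}=\kappa C_*^{1/p-1}$, (13) implies Assumption 1.2 when $C_*$ is large.

A query can be answered from the projection of $X$ onto the span of its points. An $\epsilon$-stationary output $x$ satisfies $\|Lx/(4\epsilon)-e\|\le1/4$, so playing its span wins the game in one more round. By averaging over $e$, an algorithm with $N+1\le n$ therefore succeeds with probability less than $1/4$ on some typical instance. With Proposition 3.1, this proves the last sentence of Theorem 3.2(1). It also proves Theorem 3.2(2), where the rounding is harmless because $N\ge1$ by the next observation.

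For a unit vector $e$, the instances $e$ and $-e$ have no common $\epsilon$-stationary point. So an algorithm that receives no information fails on one of them with probability at least $1/2$. If $\eta\ge\gamma$, the adversary can set $X=0$ whenever $B=1$, which removes all information. This proves Theorem 3.2(3). ∎

### B.3 The nonconvex instance

Let $D=\lfloor d/2\rfloor$ and write points as $(x,y)\in\mathbb R^D\times\mathbb R^{d-D}$. The instance has $J$ stages. It is specified by typical vectors $e_1,\dots,e_J\in\mathbb R^D$ and orthonormal vectors $u_1,\dots,u_J\in\mathbb R^{d-D}$.

Fix a nondecreasing $C^\infty$ function $\Gamma$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Let $\Phi=2+\arctan$ and $\rho_R(v)=v/\sqrt{1+\|v\|^2/R^2}$. For a radius $R$ chosen below, define
$$w_0=1,\qquad w_j=\langle u_j,\rho_R(y)\rangle,\qquad \pi_j=\langle e_j,\rho_1(x)\rangle,$$
$$\Theta_j=\Gamma\Big(1-\sum_{i\ge j}\Gamma(w_i)^2\Big),\qquad \chi_j=\Gamma(w_{j-1}-\tfrac14)\,\Theta_j .$$
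The unscaled objective is $f_0=\frac1{40}(\|x\|^2+\|y\|^2)-h(w,x)$, where
$$h=\sum_{j=1}^J\Gamma(w_{j-1}-\tfrac14)\Big[(1-\Theta_j)\big(4+\Phi(w_j)\big)+\Theta_j\big(2+\pi_j+\Gamma(\pi_j)\Phi(w_j)\big)\Big].$$

**Lemma B.1 (Geometry).** There are absolute constants $c_0,C_1,C_2>0$ such that, with $R=40C_1\sqrt J$, the function $f_0$ is $C_2$-smooth, $f_0(0)-\inf f_0\le8J$, and $\|\nabla f_0\|>c_0$ wherever $w_J<1$.

*Proof.* If $\chi_j\ne0$, then $w_{j-1}>1/2$, so $\Theta_i=0$ for all $i<j$. Thus at most one $\chi_j$ is nonzero at any point. Where $\chi_j$ vanishes, so do all its derivatives.

The sum $\sum_{i\ge j}\Gamma(w_i)^2$ has a bounded diagonal Hessian, and its gradient is bounded wherever the sum is at most $1$. Hence $\Theta_j$ and $\chi_j$ have gradients and Hessians bounded independently of $J$. Now write
$$h=\sum_j\Gamma(w_{j-1}-\tfrac14)\big(4+\Phi(w_j)\big)-\sum_j\chi_j\big[2-\pi_j+(1-\Gamma(\pi_j))\Phi(w_j)\big].$$
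The first sum has a tridiagonal Hessian with bounded entries, and the second has at most one active term. So $\|\nabla^2h\|\le C$ and $\|\nabla_wh\|\le C_1\sqrt J$ for some $C_1\ge1$. The first derivative of $\rho_R$ has norm at most $1$, and its second derivative has norm at most $C/R$. This proves smoothness. The gap bound follows from $0\le h\le8J$.

Each $\Theta_j$ is nonincreasing in $w$, and
$$0\le2+\pi_j+\Gamma(\pi_j)\Phi(w_j)\le4+\Phi(w_j).$$
Consequently, every summand in the definition of $h$ is nondecreasing in every $w_i$. Let $j$ be the first index with $w_j<1$, so that $\Gamma(w_{j-1}-\frac14)=1$.

*Case 1: $\Theta_j>1/2$ and $\pi_j<1/2$.* Put $q=(1+\|x\|^2)^{-1/2}$. Then
$$\nabla_xf_0=\frac x{20}-a\,q\big(I-\rho_1(x)\rho_1(x)^\top\big)e_j\quad\text{for some }a\in[1/2,C].$$
The matrix $q(I-\rho_1\rho_1^\top)$ has eigenvalue $q^3$ along $x$ and $q$ on $x^\perp$.

If $\|x\|\le1$, the gradient has norm at least $\frac12\cdot2^{-3/2}\cdot0.9-\frac1{20}>0.1$. If $\|x\|>1$ and $\langle e_j,x\rangle\le0$, its radial component is at least $1/20$.

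In the remaining case, $\|\rho_1(x)\|^2>1/2$ and $0<\pi_j<1/2$, so $\langle e_j,x/\|x\|\rangle^2<1/2$. The part of $e_j$ orthogonal to $x$ then has norm at least $1/2$. The tangential component of the gradient is at least $q/4$ in norm, and the radial component is at least $1/20-Cq$. One of these exceeds a positive absolute constant.

*Case 2: $\Theta_j\le1/2$ or $\pi_j\ge1/2$.* By monotonicity, $\partial_{w_j}h\ge\Phi'(w_j)/2$. If $\|y\|\ge R$, then $\|\nabla_yf_0\|\ge R/20-C_1\sqrt J\ge1$. Otherwise $q=(1+\|y\|^2/R^2)^{-1/2}\ge2^{-1/2}$, and
$$\langle u_j,\nabla_yf_0\rangle=a\,w_j-q\,\partial_{w_j}h,\qquad a=\frac1{20q}+\frac{q}{R^2}\sum_{i=1}^Jw_i\,\partial_{w_i}h\in\Big[\frac1{40},\frac1{10}\Big].$$
For $w_j\le-1$, this is at most $-1/40$. For $|w_j|<1$, it is at most $\frac1{10}-\frac1{4\sqrt2}<-0.07$. ∎

### B.4 Proof of Theorem 3.2(1)

**The oracle.** Draw $e_j=g_j/\sqrt D$ independently as in the game, and independently draw a uniformly random orthonormal frame $(u_j)$. A sample consists of independent vectors $X_1,\dots,X_J$ of the form (4), with $X_j$ built from $g_j$. Define
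$$F_0=f_0-\sum_j\chi_j\,\langle X_j-e_j,\rho_1(x)\rangle .$$
Rescale by
$$F(\cdot)=\frac{\epsilon a}{c_0}F_0(\cdot/a),\qquad a=\frac{C_2\epsilon}{c_0L},\qquad J=\lfloor cT\rfloor\ge1,$$
and start at the origin. When all $e_j$ are typical, Lemma B.1 shows that $f$ is $L$-smooth, has initial gap at most $\Delta$, and satisfies $\|\nabla f\|>\epsilon$ wherever $w_J<1$.

At each point, the gradient noise is a linear image of a single $X_j-e_j$ under a map of norm at most $C\epsilon$. By (13), Assumption 1.2 holds when $C_*$ is large.

To bound the sample smoothness, replace each $Z$ in (4) by $Z\mathbf 1\{\|Z\|\le2\sqrt D\}$. This preserves the mean and (13). It changes a run of $N$ queries with probability at most $NJe^{-D/2}$. Since the attack is used only when $1/\nu\le\sqrt r$, all clean and corrupted vectors then have norm at most $C\sqrt r/\gamma$. All sample functions are therefore $CLK\sqrt r$-smooth. Below we analyze the untruncated run in unscaled coordinates.

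**Stages.** Start in stage $1$. For each query, let $S$ be the span of the $x$-parts of its points. Stage $k$ ends at its first query with $\|P_Se_k\|>1/4$. During stage $k$, the adversary applies the strategy of Proposition 3.1(1) to $X_k$ and leaves the other $X_j$ alone. The current stage is determined by past queries, so this adversary is history-aware.

Call a point chosen in stage $k$ *regular* if $w_i\le1/4$ for all $i\ge k$. At a regular point, the terms of $F_0$ with $j>k$ vanish. The terms with $j<k$ depend only on $(e_i,u_i,X_i)_{i<k}$. The term with $j=k$ equals
$$-\Gamma(w_{k-1}-\tfrac14)\big[2+\langle X_k,\rho_1(x)\rangle+\Gamma(\pi_k)\Phi(w_k)\big].$$
Here $\Gamma(\pi_k)=0$ unless the query ends the stage.

Define an *ideal run* that answers every query by these formulas, whether or not its points are regular. It agrees with the real run until the first irregular point.

**Irregular points are rare.** When a point is chosen in stage $k$ of the ideal run, the vectors $u_k,\dots,u_J$ have not yet been used. Conditionally on the past, each is uniform on the unit sphere of a subspace of dimension at least $d/4$. Since $\|\rho_R(y)\|\le R$, spherical concentration gives $\mathbb P(w_i>1/4)\le e^{-cd/J}$ for each $i\ge k$. The probability that some query point or the output is irregular is thus at most $(sN+1)Je^{-cd/J}$.

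**Stages are long.** In the ideal run, $g_k$ is independent of everything before stage $k$. Until that stage ends, the answers depend on $g_k$ only through $P_SX_k$. Stage $k$ is therefore an instance of the hidden-direction game, with all other variables serving as the player's randomness.

Let $n$ be as in Proposition 3.1(1). Call a stage *short* if it starts and then ends within $n$ queries. Each stage is short with probability at most $1/10$. Suppose that $N\le nJ/2$. If all $J$ stages end within $N$ queries, at least $J/2$ of them are short. By Markov's inequality, this has probability at most $1/5$. If some stage has not ended, a regular output has $w_J\le1/4$ and is not $\epsilon$-stationary.

**Conclusion.** We have $s,J\le d$, $N\le d^4K$ and $d\ge CT\log(dK)$. Hence truncation, irregularity and the presence of an atypical $e_j$ each have probability at most $0.01$. By averaging, there is a fixed instance with all $e_j$ typical on which the algorithm succeeds with probability at most $0.22/0.99<2/3$. Therefore
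$$N>\frac{nJ}2\ge\frac c{\log^2(dK)}\cdot\frac{N_0}s\Big(1+\frac\Lambda s\Big).\qquad∎$$
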